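# Classifier-Free Guidance is a Diffusion When Its Energy Self-Averages

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) does not sample the gamma-powered distribution, and its output depends on the sampler. Bradley and Nakkiran (2024) asked when its DDIM and DDPM variants nevertheless agree, and whether the output has an explicit description. We identify a single explicit distribution: the gamma-powered density, penalized by the mean squared guidance on noised copies of the sample. For arbitrary bounded data, we bound the KL divergence to it for DDIM, DDPM and predictor-corrector guidance. The bound contains no dimension factor and no Lipschitz constant of the scores, and it is sharp up to a constant. Under moment bounds, we then prove that DDIM and DDPM asymptotically agree at all noise levels if and only if the guidance energy of a noising path is determined by its clean sample. In that case CFG is asymptotically an ordinary diffusion sampler for our distribution. Finally, for an informative class of non-negligible probability with Lipschitz scores, agreement is impossible in any dimension.

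## 1 Introduction

Let $p$ and $p^c$ be the unconditional and conditional data distributions, and let $p_t,p_t^c$ be their versions at noise variance $t$. CFG (Ho and Salimans, 2022) runs a diffusion sampler with the score of $p_t^{1-\gamma}(p_t^c)^\gamma$, for some $\gamma>1$. In general these densities are not noisy versions of any one distribution, so the usual correctness argument fails.

Bradley and Nakkiran (2024) showed that the DDIM and DDPM variants can produce different outputs, neither of them gamma-powered. They interpreted the DDPM variant as a predictor-corrector and left three questions open. How can the DDIM variant be analyzed? What conditions make the two variants similar, as they appear to be in practice? Can the output be described explicitly in terms of $p$ and $p^c$?

Exact path-integral formulas are now known for each variant (Skreta et al., 2025; Jiang and Ma, 2026; Metzer et al., 2026). However, they integrate over mutually singular families of paths, and the DDIM formula contains the solution of the guided ODE itself. They do not say when the outputs agree.

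We approach all three questions through the distribution

$$
\rho(x)\ \propto\ p(x)^{1-\gamma}\,p^c(x)^\gamma\,\exp\Big(-\frac{\gamma(\gamma-1)}2A(x)\Big), \tag{1}
$$

$$
A(x)=\int_0^T\mathbb E_{Z\sim\mathcal N(0,I)}\big|(\nabla\log p_t^c-\nabla\log p_t)(x+\sqrt t\,Z)\big|^2dt .
$$

The function $A$ depends on neither $\gamma$ nor the sampler. It is evaluated like a training loss, by adding noise to $x$. Our contributions are as follows.

1. We bound the KL divergence to $\rho$ for DDIM, DDPM and predictor-corrector guidance (Theorem 1). The bound involves only the spatial variation of the *length* of the guidance vector. The guidance itself may be large.
2. Under moment bounds, we give a necessary and sufficient condition for DDIM and DDPM to agree (Theorem 2). It does not involve $\gamma$. Whenever they agree, both sample $\rho$.
3. We show that the disagreement found by Bradley and Nakkiran occurs for every informative class of non-negligible probability with Lipschitz scores, uniformly in the dimension (Theorem 3).
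4. We prove agreement for high-temperature Markov random fields with weak local conditioning. We also give an example where the samplers agree but stay far from the gamma-powered distribution.

## 2 Preliminaries

Write $N_t[\nu]=\nu*\mathcal N(0,tI)$, so that $p_t=N_t[p]$ and $p_t^c=N_t[p^c]$ on $\mathbb R^d$, for $0\le t\le T$. Write $P_tF(x)=\mathbb EF(x+\sqrt tZ)$. The variance-preserving process differs only by a rescaling and a time change. Fix $\gamma>1$ and define

$$
\kappa=\frac{\gamma(\gamma-1)}2,\qquad \ell_t=\log\frac{p_t^c}{p_t},\qquad g_t=|\nabla\ell_t|^2,\qquad u_t=\frac{p_t^{1-\gamma}(p_t^c)^\gamma}{c_T},\qquad S_t=\nabla\log u_t .
$$

The constant $c_T$ makes $u_T$ a probability density. Jensen's inequality gives $c_T\ge1$.

**Standing assumption.** The functions $\log p_t$ and $\log p_t^c$ are smooth on $[0,T]\times\mathbb R^d$, each of their spatial derivatives of order at least two is bounded, and $u_0(x)\le Ce^{-|x|^2/C}$ for some $C$.

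These bounds enter none of our estimates. They hold if $p$ and $p^c$ are any two compactly supported distributions smoothed by the same Gaussian. Thus they cover arbitrary bounded data, with sampling stopped at any positive noise level.

### 2.1 Guided Samplers

For $\eta\ge0$, the sampler $\mathsf{CFG}_\eta$ runs

$$
dx=-\tfrac{1+\eta}{2}S_t(x)\,dt+\sqrt\eta\,d\bar w
$$

backward from $x_T\sim u_T$. Let $q_t^\eta$ be its law at level $t$. DDIM is the case $\eta=0$ and DDPM is the case $\eta=1$. Starting from $\mathcal N(0,TI)$ instead changes each marginal by at most $\mathrm{TV}(u_T,\mathcal N(0,TI))$, which vanishes as $T\to\infty$ for bounded data.

Predictor-corrector guidance (PCG) follows each conditional DDIM step by $K$ Langevin steps at scale $\gamma'$. With the step sizes of Bradley and Nakkiran, adding the drifts shows that its continuous limit is $\mathsf{CFG}_K$ at scale

$$
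\gamma=\frac{1+K\gamma'}{1+K}. \tag{2}
$$

### 2.2 Guidance Energy

For a path $(X_t)_{0\le t\le T}$, let $\tau_{a,b}=\int_a^bg_r(X_r)\,dr$. We call $\tau=\tau_{0,T}$ its *guidance energy*. Let $\mathsf{BM}[\nu]$ be the path measure of Brownian motion with initial measure $\nu$, and put

$$
A_t=\int_t^TP_{s-t}\,g_s\,ds .
$$

Then $A_0=A$ and $\partial_tA_t+\frac12\Delta A_t=-g_t$. For Brownian paths, Itô's formula gives

$$
\tau_{t,T}-A_t(X_t)=\int_t^T\nabla A_r(X_r)\cdot dX_r. \tag{3}
$$

Define the number $\delta$ by $\rho=e^{\delta}u_0e^{-\kappa A}$. We use three path measures:

$$
\mathsf P=\mathsf{BM}[p^c],\qquad \mathsf Q=e^{-\kappa\tau}\,\mathsf{BM}[u_0],\qquad \mathsf R=\mathsf{BM}[\rho].
$$

### 2.3 Path Formulas

The heat equations for $p_t$ and $p_t^c$ give

$$
\partial_tu_t=\tfrac12\Delta u_t-\kappa g_tu_t. \tag{4}
$$

The next lemma collects standard consequences. The cases $\eta=0,1$ are essentially the known formulas cited in Section 1.

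**Lemma 1.** *(i) With $\varphi_t$ the density of $\mathcal N(0,tI)$, and the expectation taken over a Brownian bridge,*

$$
u_t(x)=\int u_0(y)\,\varphi_t(x-y)\,\mathbb E\big[e^{-\kappa\tau_{0,t}}\mid X_0=y,\ X_t=x\big]\,dy. \tag{5}
$$

*Under $e^{-\kappa\tau_{0,t}}\mathsf{BM}[u_0]$, the path on $[0,t]$ given $X_t=x$ is $\mathsf{CFG}_1$ run from $x$. In particular, $\mathsf Q$ is the path law of $\mathsf{CFG}_1$.*

*(ii) We have $q_t^\eta=u_tf_t^\eta$, where*

$$
f_t^\eta(x)=\mathbb E\exp\Big(-\kappa\int_t^Tg_r(Y_r)\,dr\Big),\qquad dY_r=\tfrac{\eta-1}2S_r(Y_r)\,dr+\sqrt\eta\,dw_r,\quad Y_t=x .
$$

*Proof.* (i) Let $Y$ be a Brownian motion from $x$. By (4), the process
$$
u_{t-r}(Y_r)\exp\Big(-\kappa\int_0^rg_{t-a}(Y_a)\,da\Big)\Big/u_t(x)
$$
is the stochastic exponential of $\int S_{t-r}(Y_r)\cdot dY_r$. It is a martingale because $S$ grows at most linearly (Karatzas and Shreve, 1991, Corollary 3.5.16). Taking its mean gives (5), and Girsanov's theorem gives the conditional law.

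(ii) By Feynman–Kac, $f=f^\eta$ solves $\partial_tf+\frac\eta2\Delta f+\frac{\eta-1}2S\cdot\nabla f=\kappa gf$ with $f_T=1$. Together with (4), this shows that $q=uf$ solves

$$
\partial_tq=\tfrac12\nabla\cdot(qS)-\tfrac\eta2\nabla\cdot(u\nabla f)=\tfrac{1+\eta}2\nabla\cdot(qS)-\tfrac\eta2\Delta q. \tag{6}
$$

This is the Fokker–Planck equation of $\mathsf{CFG}_\eta$. Its solution is unique because the drift is Lipschitz. ∎

By (5), $u_t\le N_t[u_0]$ has Gaussian tails. The formula for $f$ gives $0<f\le1$. It also gives polynomial bounds on the derivatives of $f$, on $|\log f|$ (by Jensen), and on $|\nabla f|^2/f$ (by Cauchy–Schwarz). This justifies the differentiations and integrations by parts below.

### 2.4 Visited Laws

Our estimates average over laws that can be produced by running the model. Fix $\eta$. A law is *visited at level $s$* if, for some $t$ and some $r\le\min(s,t)$, it is obtained as follows:

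1. Run $\mathsf{CFG}_\eta$ from $T$ down to $t$.
2. Continue with $\mathsf{CFG}_1$ down to $r$.
3. Add Gaussian noise of variance $s-r$.

Adding noise to a visited law gives a visited law. Define

$$
w(s)=\sup_{\nu\text{ visited at level }s}\|\nabla g_s\|_{L^2(\nu)},\qquad W_\eta=\int_0^T\sqrt s\,w(s)\,ds .
$$

By Lemma 1, every law visited at level $s$ satisfies

$$
\nu\le N_s[u_0]. \tag{7}
$$

Hence $W_\eta$ is finite, and it can be bounded from $p$ and $p^c$ alone.

## 3 Agreement Between the Samplers

Our first theorem needs only the standing assumption.

**Theorem 1 (The output of CFG).** *We have $\delta\ge0$, and for every $\eta\ge0$,*

$$
\sup_{0\le t\le T}\mathrm{KL}\big(q_t^\eta\,\big\|\,N_t[\rho]\big)+2\delta\ \le\ \Big(14+\frac\eta4\Big)\kappa^2W_\eta^2 .
$$

*In particular, $\mathrm{TV}(q_t^0,q_t^1)\le\sqrt7\,\kappa\,(W_0+W_1)$ for all $t$.*

To interpret the bound, note that $\nabla g_s=2\nabla^2\ell_s\nabla\ell_s$. If $\|\nabla^2\ell_s\|_{\rm op}\le\lambda(s)$, then

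$$
W_\eta^2\le4\Big(\int_0^Ts\,\lambda(s)^2ds\Big)\Big(\int_0^T\sup_\nu\mathbb E_\nu g_s\,ds\Big).
$$

The second integral measures the total amount of guidance. The first is small when conditioning changes the curvature only slightly in each direction, however many directions it affects. The error is then small relative to the amount of guidance, even when that amount is very large.

The exact criterion for agreement uses the variance of the energy given the clean sample:

$$
\sigma^2=\mathbb E_{\mathsf P}\,\mathrm{Var}(\tau\mid X_0)=\mathbb E_{\mathsf P}\big(\tau-A(X_0)\big)^2 .
$$

Consider a sequence of problems in which $\gamma$ is fixed and $d,T,p,p^c$ vary. Call it *regular* if there is a constant $B$ such that $\mathrm{KL}(u_T\|p_T^c)+\mathrm{KL}(p_T^c\|u_T)\le B$ and

$$
\|g_s\|_{L^4(\nu)}+\|\nabla g_s\|_{L^4(\nu)}\le B(1+s)^{-2}
$$

whenever $\nu=p_s^c$ or $\nu$ is visited at level $s$ with $\eta\in\{0,1\}$. The constant $B$ need not be small.

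**Theorem 2 (Agreement is self-averaging).** *For a regular sequence, the following are equivalent.*

- *(a) DDIM and DDPM agree: $\sup_t\mathrm{TV}(q_t^0,q_t^1)\to0$.*
- *(b) The guidance energy self-averages: $\sigma\to0$.*
- *(c) DDPM paths approach those of a forward diffusion: $\mathrm{KL}(\mathsf R\|\mathsf Q)=\delta\to0$.*
- *(d) Both samplers follow $\rho$: $\sup_t\mathrm{KL}(q_t^\eta\|N_t[\rho])\to0$ for $\eta=0,1$.*

Condition (b) does not involve $\gamma$. So if a sequence is regular at two guidance scales, agreement at one forces agreement at the other.

The criterion also rules out agreement on a large class of problems. Recall that $p^c\le p/\alpha$ whenever $c$ is a class of probability at least $\alpha$.

**Theorem 3 (Disagreement for common classes).** *Given $\gamma>1$ and $T,\Lambda,\alpha,I>0$, there is $\varepsilon_0>0$ for which the following holds in every dimension. Suppose that $p^c\le p/\alpha$, that $\nabla\log p_t$ and $\nabla\log p_t^c$ are $\Lambda$-Lipschitz for all $t\le T$, and that*
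$$
\mathrm{KL}(p^c\|p)-\mathrm{KL}(p_T^c\|p_T)\ge I .
$$
*Then $\sup_t\mathrm{TV}(q_t^0,q_t^1)\ge\varepsilon_0$.*

We prove the theorems in Section 4. First we give three examples, with details in Appendix A.

### 3.1 Example 1: The Bound is Sharp

Take $p=\mathcal N(0,I_d)$ and $p^c=\mathcal N(0,(1-\epsilon)I_d)$, a variant of the first counterexample of Bradley and Nakkiran. For every $d$ and $\gamma$,

$$
\lim_{T\to\infty}\lim_{\epsilon\to0}\frac{\mathrm{KL}(q_0^0\|\rho)}{\kappa^2W_0^2}=\frac{25}{256}.
$$

Thus Theorem 1 is sharp for DDIM up to an absolute constant.

### 3.2 Example 2: Markov Random Fields

Let $\mu$ be a law on $[-1,1]^V$, where $V\subset\mathbb Z^2$ has $d$ pixels. For $k\in V$, let $\phi_k$ be a feature with $|\phi_k|\le1$ that depends only on pixels within distance $r_0$ of $k$. Put

$$
\mu_\theta\propto\mu\,\exp\Big(\theta\epsilon\sum_k\phi_k\Big),\qquad p=N_1[\mu_0],\qquad p^c=N_1[\mu_1].
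$$

Assume that correlations decay exponentially, in the following sense. For $\theta\in[0,1]$, under every reweighting of $\mu_\theta$ by positive single-pixel factors,
$$
|\mathrm{Cov}(F,F')|\le C_0e^{-\mathrm{dist}(\mathrm{supp}F,\ \mathrm{supp}F')/C_0}
$$
for all $F,F'$ bounded by one that each depend on at most $2(2r_0+1)^2$ pixels. Dobrushin's theory gives this for finite-range Gibbs fields at high temperature when $\epsilon$ is small (Georgii, 2011, Chapter 8).

Then, for every $T$ and $\eta$,

$$
\mathrm{KL}(q_0^\eta\|\rho)\le C(C_0,r_0)\,(1+\eta)\,\kappa^2\,d\epsilon^4 .
$$

So the samplers agree when $\epsilon\ll d^{-1/4}$. Guidance can matter at much smaller $\epsilon$. For independent uniform signs and $\phi_k(y)=y_k$, we have $\mathrm{TV}(\rho,p^c)\to1$ when $d^{-1/2}\ll\epsilon\ll1$.

### 3.3 Example 3: Agreement Without Gamma-Powering

In $\mathbb R^2$, fix $a>0$, let $T=M^3$, and take

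$$
p=\tfrac12\mathcal N((M,0),I)+\tfrac12\mathcal N((-M,0),I),\qquad p^c=\tfrac12\mathcal N((M,a),I)+\tfrac12\mathcal N((-M,0),I).
$$

As $M\to\infty$ we have $W_\eta=O(M^{-2})$, although the Lipschitz constants of the scores diverge. For each fixed $\eta$, the output is within $o(1)$ in total variation of

$$
\tfrac12\mathcal N((M,\gamma a),I)+\tfrac12\mathcal N((-M,0),I).
$$

The gamma-powered distribution instead weights these components in the ratio $e^{\kappa a^2}:1$. The factor $e^{-\kappa A}$ in (1) cancels this reweighting.

## 4 CFG as a Diffusion

### 4.1 The Closest Diffusion

To see where $\rho$ comes from, ask which forward diffusion best fits the DDPM paths. For a density $\nu$ with finite second moment,
$$
\log\frac{d\,\mathsf{BM}[\nu]}{d\mathsf Q}=\log\frac\nu{u_0}(X_0)+\kappa\tau .
$$
Under $\mathsf{BM}[\nu]$, the conditional mean of $\tau$ given $X_0$ is $A(X_0)$. Therefore

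$$
\mathrm{KL}(\mathsf{BM}[\nu]\,\|\,\mathsf Q)=\mathrm{KL}(\nu\|\rho)+\delta. \tag{8}
$$

So $\rho$ is the unique best fit, and $\delta=\mathrm{KL}(\mathsf R\|\mathsf Q)\ge0$. This is the evidence lower bound for diffusions (Song et al., 2021), applied to the CFG score.

This argument says nothing about DDIM, whose paths are smooth. To handle it, fix $\eta$, drop it from the notation, and define

$$
\mathsf Q^t=f_t(X_t)\,e^{-\kappa\tau_{0,t}}\,\mathsf{BM}[u_0],\qquad D(t)=\mathrm{KL}(\mathsf Q^t\|\mathsf R),\qquad D_*=\sup_tD(t).
$$

By Lemma 1, $X_t\sim q_t$ under $\mathsf Q^t$. Given $X_t$, the path below $t$ is DDPM and the path above $t$ is an independent Brownian motion. Every marginal of $\mathsf Q^t$ is therefore visited, and

$$
\mathrm{KL}(q_t\|N_t[\rho])\le D(t). \tag{9}
$$

Also $D_*<\infty$, since $\log(d\mathsf Q^t/d\mathsf R)\le\kappa A(X_0)$ and $\mathsf Q^t\le\mathsf{BM}[u_0]$. We will bound $D_*$ in terms of $\sqrt{D_*}$.

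We use two consequences of the Donsker–Varadhan inequality $\mathbb E_\mu\Phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\Phi$. If $\mathbb E_\nu e^{\theta U-\theta^2V/2}\le1$ for all $\theta>0$, then optimizing over $\theta$ gives

$$
\mathbb E_\mu U\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)\,\mathbb E_\mu V}. \tag{10}
$$

For every event $E$ and every $\theta>0$,

$$
\mu(E)\le\big(\mathrm{KL}(\mu\|\nu)+e^\theta\nu(E)\big)/\theta. \tag{11}
$$

### 4.2 The Output of CFG

Let $\mathcal L_t=\Delta+S_t\cdot\nabla$ be the generator of the Langevin corrector. If $q_t$ were proportional to $u_t$, every function $\mathcal L_tF$ would have mean zero under $q_t$. The key lemma controls this mean for smoothed test functions, without any derivative of $q_t$.

**Lemma 2.** *Let $0<t<s\le T$, and let $F$ be smooth with polynomially bounded derivatives. Then*

$$
\mathbb E_{q_t}[\mathcal L_tP_{s-t}F]\le k(t,s)\,\|\nabla F\|_{L^2(N_{s-t}[q_t])},\qquad k(t,s)=\sqrt{\frac{2D_*\,s}{t(s-t)}}+\kappa\int_0^t\frac rt\,w(r)\,dr .
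$$

*Proof.* In (5), write the bridge as $y+\frac rt(x-y)$ plus a bridge from $0$ to $0$. Differentiating in $x$ gives

$$
S_t(X_t)=-\mathbb E_{\mathsf Q^t}\Big[\frac{X_t-X_0}t+J\ \Big|\ X_t\Big],\qquad J=\kappa\int_0^t\frac rt\nabla g_r(X_r)\,dr .
$$

We have $\nabla P_{s-t}F(X_t)=\mathbb E_{\mathsf Q^t}[\nabla F(X_s)\mid X_t]$. Gaussian integration by parts gives

$$
\Delta P_{s-t}F(X_t)=\mathbb E_{\mathsf Q^t}\Big[\nabla F(X_s)\cdot\frac{X_s-X_t}{s-t}\ \Big|\ X_t\Big].
$$

The two halves of the path are independent given $X_t$. Hence

$$
\mathbb E_{q_t}[\mathcal L_tP_{s-t}F]=\mathbb E_{\mathsf Q^t}\big[\nabla F(X_s)\cdot(\xi-J)\big],\qquad \xi=\frac{X_s-X_t}{s-t}-\frac{X_t-X_0}t .
$$

Under $\mathsf R$, the vector $\xi$ is centered Gaussian with covariance $\frac{s}{t(s-t)}I$. It is uncorrelated with $X_s-X_0$, so it is independent of $(X_0,X_s)$. Thus (10) applies with
$$
\mu=\mathsf Q^t,\qquad \nu=\mathsf R,\qquad U=\nabla F(X_s)\cdot\xi,\qquad V=\frac{s}{t(s-t)}|\nabla F(X_s)|^2 .
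$$
This gives the first term of $k$. Cauchy–Schwarz and Minkowski, applied to $J$, give the second. ∎

Next we track the modified entropy $H(t)=\mathbb E_{q_t}[\log f_t+\kappa A_t]$. Put $\Gamma=\int_0^T|\nabla A_r(X_r)|^2dr$.

**Lemma 3.** *For every $t$,*

$$
H(t)\le\int_t^T\Big(\frac\kappa2\,\mathbb E_{q_r}[\mathcal L_rA_r]+\frac{\eta\kappa^2}8\,\mathbb E_{q_r}|\nabla A_r|^2\Big)dr, \tag{12}
$$

$$
D(t)+\delta\le H(t)+\kappa\sqrt{2D_*\,\mathbb E_{\mathsf Q^t}\Gamma}. \tag{13}
$$

*Proof.* Using (6) and the equations for $f$ and $A$, integration by parts gives

$$
\frac d{dt}\mathbb E_{q_t}\log f_t=\kappa\,\mathbb E_{q_t}g_t+\frac\eta2\mathbb E_{q_t}|\nabla\log f_t|^2,
$$

$$
\frac d{dt}\mathbb E_{q_t}A_t=-\mathbb E_{q_t}g_t-\frac12\mathbb E_{q_t}[\mathcal L_tA_t]+\frac\eta2\mathbb E_{q_t}[\nabla\log f_t\cdot\nabla A_t].
$$

The terms containing $\mathbb E_{q_t}g_t$ cancel in $H'$. Now (12) follows from $H(T)=0$ and $|a|^2+\kappa\,a\cdot b\ge-\kappa^2|b|^2/4$.

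For (13), the definitions give

$$
\log\frac{d\mathsf Q^t}{d\mathsf R}=-\delta+\log f_t(X_t)+\kappa A(X_0)-\kappa\tau_{0,t}.
$$

Since $\mathbb E_{\mathsf Q^t}\tau_{t,T}=\mathbb E_{q_t}A_t$, it follows that
$$
D(t)+\delta=H(t)+\kappa\,\mathbb E_{\mathsf Q^t}[A(X_0)-\tau].
$$
By (3), under $\mathsf R$ the variable $A(X_0)-\tau$ is the endpoint of a continuous martingale started at zero, with quadratic variation $\Gamma$. Its stochastic exponentials are supermartingales, so (10) applies. ∎

**Proof of Theorem 1.** Write $W=W_\eta$. If $\nu$ is visited at level $r$, Jensen's and Minkowski's inequalities give $\|\nabla A_r\|_{L^2(\nu)}\le\int_r^Tw(s)\,ds$. Moreover,

$$
\int_0^T\Big(\int_r^Tw(s)\,ds\Big)^2dr=\iint\min(s,s')\,w(s)w(s')\,ds\,ds'\le W^2 .
$$

So both $\mathbb E_{\mathsf Q^t}\Gamma$ and $\int_0^T\mathbb E_{q_r}|\nabla A_r|^2dr$ are at most $W^2$.

Lemma 2 with $F=g_s$ gives $\mathbb E_{q_t}[\mathcal L_tA_t]\le\int_t^Tk(t,s)w(s)\,ds$. We have $\int_0^s(t(s-t))^{-1/2}dt=\pi$, and $r\log(s/r)\le\sqrt{rs}$ for $r<s$. Therefore

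$$
\begin{aligned}
\iint_{t<s}k(t,s)w(s)\,dt\,ds&=\pi W\sqrt{2D_*}+\kappa\iint_{r<s}r\log\frac sr\;w(r)w(s)\,dr\,ds\\
&\le\pi W\sqrt{2D_*}+\frac\kappa2W^2 .
\end{aligned}
$$

Substitute into (12) and (13), and take the supremum over $t$:

$$
D_*+\delta\le\Big(1+\frac\pi2\Big)\kappa W\sqrt{2D_*}+\Big(\frac14+\frac\eta8\Big)\kappa^2W^2 .
$$

The first term on the right is at most $D_*/2+(1+\pi/2)^2\kappa^2W^2$. Since $D_*<\infty$ and $2(1+\pi/2)^2+\frac12<14$, we obtain

$$
D_*+2\delta\le(14+\eta/4)\,\kappa^2W^2. \tag{14}
$$

The theorem follows from (9) and Pinsker's inequality. ∎

### 4.3 Agreement is Self-Averaging

We first show quantitatively that the samplers can only agree on $\rho$. This step needs no bound on $\nabla g$.

**Lemma 4.** *Let $\varepsilon=\sup_t\mathrm{TV}(q_t^0,q_t^1)$. Let $\beta=\kappa\int_0^T\sup_\nu\|g_s\|_{L^2(\nu)}ds$, where $\nu$ ranges over laws visited at level $s$ with $\eta\in\{0,1\}$. Then*

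$$
\mathrm{KL}(q_0^1\|\rho)+\delta\le\theta+\beta\sqrt\theta,\qquad\text{where }\ \theta=\big(\varepsilon/2+\beta\sqrt\varepsilon\big)^{1/2}.
$$

*Proof.* Put $\mathsf R'=\mathsf{BM}[q_0^1]$ and
$$
Y=\log\frac{d\mathsf R'}{d\mathsf Q}=\log f_0^1(X_0)+\kappa\tau .
$$
The marginals of $\mathsf R'$ are visited, so $\|\kappa A\|_{L^2(q_0^1)}\le\|\kappa\tau\|_{L^2(\mathsf R')}\le\beta$.

For DDIM, Lemma 1(ii) gives $\mathbb E_{q_0^0}\log f_0^0+\kappa\int_0^T\mathbb E_{q_t^0}g_t\,dt=0$. Adding this to $\mathrm{KL}(\mathsf Q\|\mathsf R')=-\mathbb E_{\mathsf Q}Y$ yields

$$
\mathrm{KL}(\mathsf Q\|\mathsf R')=\int u_0\big(f_0^0\log f_0^0-f_0^1\log f_0^1\big)\,dx+\kappa\int_0^T\!\!\int(q_t^0-q_t^1)\,g_t\,dx\,dt .
$$

For $a,b\in(0,1]$,
$$
a\log a-b\log b\le(a-b)_++(b-a)_+\log(1/b).
$$
Also $\log(1/f_0^1)\le\kappa A$ by Jensen. By Cauchy–Schwarz, the first term in the divergence is thus at most $\varepsilon+\beta\sqrt\varepsilon$, and the second is at most $\beta\sqrt\varepsilon$. Pinsker's inequality now gives

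$$
\mathbb E_{\mathsf R'}(1-e^{-Y})_+=\mathrm{TV}(\mathsf Q,\mathsf R')\le\theta .
$$

We have $Y\le\kappa\tau$, and $y\le(1+y)(1-e^{-y})$ for $y\ge0$. Hence

$$
\mathrm{KL}(\mathsf R'\|\mathsf Q)=\mathbb E_{\mathsf R'}Y\le\mathbb E_{\mathsf R'}\big[(1+\kappa\tau)(1-e^{-Y})_+\big]\le\theta+\beta\sqrt\theta .
$$

Conclude by (8). ∎

**Proof of Theorem 2.** Regularity bounds $W_0$, $W_1$ and $\beta$. By (14), it also bounds $D_*$ and $\delta$. The reverse drifts of $\mathsf Q$ and $\mathsf P$ differ by $(\gamma-1)\nabla\ell$, so Girsanov's theorem gives

$$
\mathrm{KL}(\mathsf Q\|\mathsf P)=\mathrm{KL}(u_T\|p_T^c)+\tfrac12(\gamma-1)^2\,\mathbb E_{\mathsf Q}\tau ,
$$

and likewise with the roles reversed. Both divergences are therefore bounded.

*(d)⇒(a)* is Pinsker's inequality, and *(a)⇒(c)* is Lemma 4.

*(c)⇒(b).* By Pinsker, $d\mathsf R/d\mathsf Q=e^{\delta+\kappa(\tau-A(X_0))}$ tends to $1$ in $\mathsf Q$-probability. So $\tau-A(X_0)\to0$ in $\mathsf Q$-probability, and by (11) also in $\mathsf P$-probability. This variable is bounded in $L^4(\mathsf P)$, so $\sigma\to0$.

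*(b)⇒(d).* Fix $\eta\in\{0,1\}$, and set $g_s=A_s=0$ for $s>T$. The divergences $\mathrm{KL}(\mathsf Q^t\|\mathsf R)$, $\mathrm{KL}(\mathsf R\|\mathsf Q)$ and $\mathrm{KL}(\mathsf Q\|\mathsf P)$ are bounded. Three applications of (11) give
$$
\mathsf Q^t(E)\le\omega(\mathsf P(E)),
$$
where $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega$ is the same for all $t$ and all problems in the sequence. So if $\|U\|_{L^4(\mathsf Q^t)}\le B$, then for every $\zeta>0$,

$$
\|U\|_{L^2(\mathsf Q^t)}\le\zeta+B\,\omega\big(\zeta^{-2}\,\mathbb E_{\mathsf P}U^2\big)^{1/4}. \tag{15}
$$

Regularity gives $\|\nabla A_s(X_s)\|_{L^4(\mathsf Q^t)}\le B/(1+s)$, and hence $\|\sqrt\Gamma\|_{L^4(\mathsf Q^t)}\le B$. By (3),
$$
\mathbb E_{\mathsf P}\Gamma=\int_0^T\mathbb E_{p_s^c}|\nabla A_s|^2ds=\sigma^2\to0 .
$$
Thus (15) has two consequences. First, $\sup_t\mathbb E_{\mathsf Q^t}\Gamma\to0$. Second, for each fixed $h\ge0$, the function

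$$
b_h(t)=\big\|\nabla A_{(1+h)t}(X_{(1+h)t})\big\|_{L^2(\mathsf Q^t)}\le\frac B{1+t}
$$

tends to zero in Lebesgue measure. In particular, the second term of (12) tends to zero by dominated convergence.

For the first term, fix $h>0$ and split

$$
A_t=\int_t^{(1+h)t}P_{s-t}g_s\,ds+P_{ht}A_{(1+h)t}.
$$

Since $\int_0^t\frac rtw(r)\,dr\le W/\sqrt t$, we have $k(t,s)\le C\sqrt{s/(t(s-t))}$ with $C$ uniform along the sequence. Apply Lemma 2 to both pieces, and use
$$
\int_{s/(1+h)}^s\sqrt{\frac s{t(s-t)}}\,dt\le2\sqrt{hs}.
$$
This gives

$$
\int_0^T\big(\mathbb E_{q_t}[\mathcal L_tA_t]\big)_+dt\le2CW\sqrt h+C\sqrt{\frac{1+h}h}\int_0^T\frac{b_h(t)}{\sqrt t}\,dt .
$$

The last integral tends to zero by dominated convergence. Letting $h\downarrow0$ afterwards, (12) shows that $\limsup\,\sup_tH(t)\le0$. Then (13) gives $D_*\to0$, and (9) gives (d). ∎

### 4.4 Disagreement for Common Classes

**Proof of Theorem 3.** Suppose that some sequence satisfies the hypotheses and has $\sup_t\mathrm{TV}(q_t^0,q_t^1)\to0$.

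*The sequence is regular.* The function $\psi_t=\log(1/\alpha)-\ell_t$ is nonnegative and has a $2\Lambda$-Lipschitz gradient. Hence $g_t\le4\Lambda\psi_t$ and $|\nabla g_t|\le4\Lambda\sqrt{g_t}$. Since $p_t^c=e^{-\psi_t}p_t/\alpha$,

$$
p_t^c(\psi_t\ge y)\le e^{-y}/\alpha. \tag{16}
$$

By (7), visited laws are at most $\alpha^{1-\gamma}p_t^c$. As $T$ is fixed, the moment bounds follow. Finally, $1\le c_T\le\alpha^{1-\gamma}$ and $u_T/p_T^c=e^{(\gamma-1)\ell_T}/c_T$. So both divergences at level $T$ are at most $(\gamma-1)\log(1/\alpha)$. Theorem 2 now gives $\sigma\to0$.

*The energy is determined by $X_T$.* We work under $\mathsf P$. Given $X_T$, the variable $X_t$ solves a reverse SDE with $\Lambda$-Lipschitz drift. It is therefore a $\sqrt Te^{\Lambda T}$-Lipschitz function of the driving noise in the Cameron–Martin norm. The Gaussian Poincaré inequality gives

$$
\mathbb E\,\mathrm{Var}(A_t(X_t)\mid X_T)\le Te^{2\Lambda T}\,\mathbb E|\nabla A_t(X_t)|^2 .
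$$

Since $\mathbb E\Gamma=\sigma^2$, once $\sigma\le T$ there is $t\le\sigma$ with $\mathbb E|\nabla A_t(X_t)|^2\le\sigma$. Write
$$
\tau=\tau_{0,t}+\big(\tau_{t,T}-A_t(X_t)\big)+A_t(X_t),
$$
and use (3) for the middle term. With $v=\mathbb E[\tau\mid X_T]$, we get

$$
\|\tau-v\|_{L^2}\le B\sigma+\sigma+e^{\Lambda T}\sqrt{T\sigma}\to0. \tag{17}
$$

*The energy must vanish.* The proof of (5) does not use the tail bound on $u_0$, so (5) holds at any scale $\gamma'>1$. Put $\kappa'=\gamma'(\gamma'-1)/2$. Dividing that identity at level $T$ by $p_T^c$ gives

$$
e^{-(\gamma'-1)\psi_T(X_T)}=\mathbb E\big[e^{-(\gamma'-1)\psi_0(X_0)-\kappa'\tau}\mid X_T\big]\le e^{-\kappa'v}+\kappa'\,\mathbb E\big[|\tau-v|\mid X_T\big].
$$

Fix $y$ and $\gamma'$. By (16) and (17), with probability at least $1-e^{-y}/\alpha-o(1)$,

$$
v\le\frac{(\gamma'-1)y+\log2}{\kappa'} .
$$

Choosing $y$ large and then $\gamma'$ large shows that $v\to0$ in probability. Since $v$ is bounded in $L^4$, we get $\mathbb E\tau\to0$. But de Bruijn's identity gives
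$$
\tfrac12\mathbb E\tau=\mathrm{KL}(p^c\|p)-\mathrm{KL}(p_T^c\|p_T)\ge I,
$$
a contradiction. ∎

## 5 Discussion and Related Works

### 5.1 What CFG Optimizes

The gamma-powered distribution maximizes $\gamma\,\mathbb E_\nu\ell_0-\mathrm{KL}(\nu\|p)$. The distribution $\rho$ maximizes

$$
\gamma\,\mathbb E_\nu\ell_0-\frac{\gamma(\gamma-1)}2\,\mathbb E_\nu A-\mathrm{KL}(\nu\|p).
$$

So in the self-averaging regime, CFG rewards classifier confidence and penalizes samples whose noisy copies have large classifier gradients. Its outputs at all scales lie near one exponential family with two statistics, $\ell_0$ and $A$. Kong et al. (2024) studied $\ell_0$ and $A/2$ as two pointwise versions of mutual information.

When $W_K$ is small, $K$ corrector steps act by changing the effective scale according to (2). This gives a formula for the observation of Bradley and Nakkiran that extra Langevin steps resemble stronger guidance.

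### 5.2 Related Works

Equation (4) underlies the Feynman–Kac correctors of Skreta et al. (2025). Jiang and Ma (2026) prove Lemma 1(ii) for $\eta=0$, and note that its correction is trivial when the guidance has spatially constant length. Metzer et al. (2026) use bridge averages of $e^{-\kappa\tau}$ to measure the cost of stochastic guidance. Moufad et al. (2025) identify a Rényi term that CFG would need in order to sample the gamma-powered distribution. What we add is the comparison of deterministic trajectories with independent noising, and its converse.

Detailed descriptions of guidance are available for particular mixture models (Wu et al., 2024; Chidambaram et al., 2024; Pavasovic et al., 2025; Pfrommer et al., 2026). Our theorems assume no parametric form.

General ODE guarantees typically use bounds on Jacobian errors, or Lipschitz scores with added correctors (Li et al., 2023; Chen et al., 2023). Deveney et al. (2023) bound the ODE–SDE gap by the size of a Fokker–Planck residual. For CFG that residual is $\kappa g$, and Theorem 1 allows it to be arbitrarily large.

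The use of $\xi$ in Lemma 2 is inspired by the Maurey–Pisier proof of Gaussian concentration (Pisier, 1986). Bounding an entropy in terms of itself follows the relative entropy method of Yau (1991).

### 5.3 Open Questions and Limitations

We treat exact scores, continuous time and a constant guidance scale. Theorems 2 and 3 concern agreement at every noise level, and we do not characterize agreement at the last level alone. The gap in Theorem 3 is not explicit.

We have not measured $W_\eta$ or $\sigma$ in trained models, so whether self-averaging explains their behavior remains an empirical question. Total variation is also much stricter than visual similarity, which could hold when our criterion fails.

## 6 Conclusion

Guided DDIM, DDPM and PCG can all be compared with the explicit distribution (1), with an error governed by fluctuations in the length of the guidance vector. Under moment bounds, DDIM and DDPM agree exactly when the guidance energy self-averages. CFG is then asymptotically a diffusion sampler for (1), which can be far from the gamma-powered distribution.

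## Appendix A: Details of the Examples

Throughout, $v=1+t$.

### A.1 Example 1

Fix $T$, and write $\sim$ for equality up to a factor $1+O(\epsilon)$. Put $a_j=\int_0^Tv^{-j}dt$. Here $g_t(x)\sim\epsilon^2|x|^2v^{-4}$, so the coefficient of $|x|^2$ in $A$ is $\sim\epsilon^2a_4$.

The DDIM path through $x$ is $\sim\sqrt v\,x$, and its energy is $\sim\epsilon^2a_3|x|^2$. By Lemma 1, $q_0^0$ and $\rho$ are centered isotropic Gaussians. Their precisions are $1+O(\epsilon)$ and differ by $\sim2\kappa\epsilon^2(a_3-a_4)$. Hence

$$
\mathrm{KL}(q_0^0\|\rho)\sim d\kappa^2\epsilon^4(a_3-a_4)^2 .
$$

The visited laws are centered isotropic Gaussians with variance $\sim v$, so
$$
W_0\sim2\epsilon^2\sqrt d\int_0^T\sqrt t\,v^{-7/2}dt .
$$
As $T\to\infty$, we have $a_3-a_4\to1/6$ and the last integral tends to $4/15$. The ratio tends to $(1/6)^2/(8/15)^2=25/256$.

### A.2 Example 2

Reweight $\mu_\theta$ by $\exp(x\cdot y/v-|y|^2/2v)$, which is a product of single-pixel factors. Under this law, differentiation gives

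$$
\partial_i\ell_t=\frac\epsilon v\int_0^1\sum_k\mathrm{Cov}(y_i,\phi_k)\,d\theta,\qquad \partial_i\partial_j\ell_t=\frac\epsilon{v^2}\int_0^1\sum_k\mathrm{cum}(y_i,y_j,\phi_k)\,d\theta .
$$

A third cumulant is the covariance of any one of its arguments with the product of the other two, each centered. One of the sites $i,j,k$ is at distance at least $\frac12\mathrm{diam}\{i,j,k\}$ from both others. So the cumulant is at most $Ce^{-\mathrm{diam}\{i,j,k\}/C}$ in absolute value, which is summable over $j,k\in\mathbb Z^2$.

It follows that $|\partial_i\ell_t|\le C\epsilon/v$ and, by row sums, $\|\nabla^2\ell_t\|_{\rm op}\le C\epsilon/v^2$. Hence $|\nabla g_t|\le C\epsilon^2\sqrt d\,v^{-3}$ and $W_\eta\le C\epsilon^2\sqrt d$. Now apply Theorem 1.

For independent signs with $\phi_k(y)=y_k$, both $\rho$ and $p^c$ are product measures. In each coordinate, their log-ratio is $(\gamma-1)\epsilon\tanh x+O(\epsilon^2)$. The squared Hellinger distance per coordinate is therefore of order $\epsilon^2$. So $\mathrm{TV}(\rho,p^c)\to1$ when $\epsilon\to0$ and $d\epsilon^2\to\infty$.

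### A.3 Example 3

Let $M\ge1$, and let constants depend on $a$ and $\gamma$. Put

$$
m=\frac M{\sqrt v},\qquad y=\frac{2Mx_1}v,\qquad z=\frac{ax_2-a^2/2}v,\qquad G=(1+\sqrt v\,|z|)\,e^{|z|-|y|}.
$$

Then $\ell_t=\log(1+e^{y+z})-\log(1+e^y)$. With $\varsigma$ the logistic function,

$$
\nabla\ell_t=v^{-1}\big(2M[\varsigma(y+z)-\varsigma(y)],\ a\,\varsigma(y+z)\big).
$$

Since $|\varsigma'(y)|,|\varsigma''(y)|\le e^{-|y|}$, we get

$$
|\nabla\ell_t|\le Cv^{-1}(1+mG),\qquad \|\nabla^2\ell_t\|_{\rm op}\le Cv^{-3/2}m(1+m)G .
$$

The map $(b,b')\mapsto b^{1-\gamma}b'^{\gamma}$ is jointly convex, so

$$
u_0\le p^{1-\gamma}(p^c)^\gamma\le\tfrac12e^{\kappa a^2}\mathcal N((M,\gamma a),I)+\tfrac12\mathcal N((-M,0),I). \tag{18}
$$

Add noise of variance $t$ to either component. Then $y\sim\mathcal N(\pm2m^2,4m^2)$ is independent of $z$, and $\sqrt v\,z$ is Gaussian with bounded mean and variance. Also
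$$
\mathbb Ee^{-|y|}\le\mathbb Ee^{\mp y/2}=e^{-m^2/2}.
$$
Hence $\mathbb E[G^2+G^4]\le Ce^{-m^2/2}$. By (7),
$$
w(t)\le Cv^{-5/2}m(1+m)^2e^{-m^2/4}.
$$
Substituting $v=M^2/m^2$ gives

$$
W_\eta\le CM^{-2}\int_0^\infty m^2(1+m)^2e^{-m^2/4}\,dm=O(M^{-2}).
$$

It remains to find the limit of $\rho$. Take $x=(\pm M,0)+x'$ with $x'$ fixed. Under $\mathcal N(x,tI)$, the same calculation gives $\mathbb Ee^{-|y|}\le e^{m|x'|-m^2/2}$, so $P_tg_t(x)\le C(x')v^{-2}$.

As $M\to\infty$, $P_tg_t(x)$ tends to $a^2v^{-2}$ on the right cluster and to $0$ on the left. By dominated convergence, $A(x)$ tends to $a^2$ and $0$ respectively. On each cluster, the second inequality in (18) is asymptotically an equality, and its right side dominates the tails. This gives the stated total variation limits of both $\rho$ and the gamma-powered distribution.
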